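\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title[Optimal Conductivity Tensors in Planar EIT]{Optimal Conductivity Tensors in Planar Electrical Impedance Tomography: Existence and Regularity without a Besov Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
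Abdulla, Bukshtynov and Seif proved that the optimal control formulation of the inverse Electrical Impedance Tomography (EIT) problem with one current pattern is solvable when the conductivity tensor is confined to a ball of a Besov space $H^\epsilon$. We show that for symmetric tensors in the plane this regularity is a consequence of optimality. For all data, the minimum over bounded measurable tensors is attained at a tensor with constant eigenvalues whose principal axes are given by a holomorphic function. Its $H^\epsilon$ norm is bounded independently of the data, for small $\epsilon$ in Lipschitz domains and for all $\epsilon<1/2$ in $C^2$ domains. In a simply connected domain with $m$ electrode arcs it is real analytic away from at most $2\lfloor m/2\rfloor-2$ points. For $m\ge3$ and almost all data that cannot be fitted exactly, every optimal control has this form and all minimizing sequences are strongly precompact. The number of singular points is sharp for even $m$, and the Besov bound fails for $\epsilon\ge1$.
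\end{abstract}

\keywords{Electrical Impedance Tomography, complete electrode model, PDE constrained optimal control, Besov space, $H$-convergence, holomorphic quadratic differential}

\maketitle

\section{Introduction and Problem Description}

We study the existence and regularity of optimal conductivity tensors in EIT. The body is a bounded connected Lipschitz domain $Q\subset\RR^n$, $n\ge2$, with conductivity tensor $A(x)$. The electrodes $E_1,\dots,E_m$, $m\ge2$, are nonempty relatively open subsets of $\partial Q$ with disjoint closures, and $Z_l>0$ are their contact impedances. In the complete electrode model \cite{SCI}, the potential $u$, the voltages $U=(U_l)$ and the currents $I=(I_l)$ satisfy
\begin{alignat}{2}
&\dv(A\nabla u)=0 &\quad&\text{in } Q,\label{pde}\\
&A\nabla u\cdot\nu=0 &&\text{on }\partial Q\setminus\textstyle\bigcup_l E_l,\\
&u+Z_l\,A\nabla u\cdot\nu=U_l &&\text{on } E_l,\label{robin}\\
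&\textstyle\int_{E_l}A\nabla u\cdot\nu\,ds=I_l, && l=1,\dots,m,\label{flux}
\end{alignat}
where $\nu$ is the outer normal and $\sum U_l=\sum I_l=0$.

\medskip
{\bf Inverse EIT Problem:} {\it From a current pattern $I$ and measured voltages $U^*$, find a tensor $A$ for which \eqref{pde}--\eqref{flux} is solvable with $U=U^*$.}
\medskip

Abdulla, Bukshtynov and Seif \cite{ABS} treated $(A,U)$ as the control in a least squares problem. They proved existence of an optimal control, Fr\'echet differentiability and a variational inequality. Compactness comes from an a priori bound on $\|A\|_{H^\epsilon}$, and smoothness constraints are retained in the later papers \cite{AS,AR}. On the other hand, the $H$-convergence of Murat and Tartar \cite{MT} gives minimizers among bounded measurable symmetric tensors. Rondi \cite{Ro} carried this out for the inverse conductivity problem, including electrode measurements. That method says nothing about the regularity of a minimizer. The first approach thus gives regularity at the possible expense of a worse fit, and the second gives the best fit without regularity.

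We prove that in the plane one has both. The currents produced by one voltage pattern in any bounded measurable symmetric tensor are reproduced exactly by a tensor of the explicit form \eqref{teich}, which obeys the same eigenvalue bounds and lies in a fixed ball of $H^\epsilon$. Here $\epsilon$ is small if $Q$ is Lipschitz, and is any number below $1/2$ if $Q$ is $C^2$. For this range of $\epsilon$, the Besov bound assumed in \cite{ABS} becomes a conclusion. If $m\ge3$, then for almost all data that admit no exact fit, every optimal control is of the form \eqref{teich}.

Several ideas come from earlier work. The rule that the axes of an optimal tensor bisect the angle between the state and adjoint gradients is classical in optimal design \cite{Lu,MT}. Holomorphic quadratic differentials arise from inner variations and from minimal dilatation in the theory of harmonic and extremal quasiconformal maps. The closest use of that theory in EIT that we know of is by Kolehmainen, Lassas and Ola \cite{KLO}. They deduce from Strebel's theorem that certain full Dirichlet-to-Neumann maps are reproduced by a unique tensor of least anisotropy. The determinant of their tensor is a deformed copy of that of the unknown conductivity, whereas both eigenvalues of ours are constant. Counting critical points through level sets follows Alessandrini and Magnanini \cite{AM}.

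Section~\ref{s:not} fixes the notation and Section~\ref{s:ocp} formulates the control problem. The results are stated in Section~\ref{s:main} and proved in Section~\ref{s:proofs}. Section~\ref{s:concl} summarizes them and lists what remains open.

\section{Notations}\label{s:not}

The constants $0<\mu<R$ and $\beta>0$ are fixed.
\begin{itemize}
\item $\RR^m_0=\{U\in\RR^m:\sum U_l=0\}$, and $\hat\xi=\xi/|\xi|$ for a vector $\xi\ne0$.
\item $\|A\|_{L_\infty}$ is the essential supremum of the operator norm of $A(x)$.
\item For $\lambda\ge\mu$, $\A_\lambda$ is the set of measurable symmetric matrix functions on $Q$ with $\mu\,\Id\le A\le\lambda\,\Id$ a.e.
\item For $0<\epsilon<1$, $H^\epsilon(Q)=B_2^\epsilon(Q)$ is the Besov space with
\[
\|f\|_{H^\epsilon}^2=\|f\|_{L_2}^2+\int_Q\int_Q\frac{|f(x)-f(y)|^2}{|x-y|^{n+2\epsilon}}\,dx\,dy.
\]
\item $d(x)=\operatorname{dist}(x,\partial Q)$, and $D(x,\varrho)$ is the disc with center $x$ and radius $\varrho$.
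\item If $n=2$, vectors are identified with complex numbers and $u_z=(u_{x_1}-iu_{x_2})/2$. For $\lambda\geq\mu$ and a holomorphic function $\Phi\not\equiv0$ in $Q$ we put
\begin{equation}\label{teich}
A_{\lambda,\Phi}=\frac{\lambda+\mu}{2}\,\Id+\frac{\lambda-\mu}{2}\,\frac{N(\Phi)}{|\Phi|},\qquad
N(\Phi)=\begin{pmatrix}\re\Phi&-\im\Phi\\-\im\Phi&-\re\Phi\end{pmatrix}.
\end{equation}
Equivalently, $A_{\lambda,\Phi}=\mu\,\Id+(\lambda-\mu)\,e\otimes e$, where $e$ is a unit vector with $\Phi e^2>0$. This tensor has eigenvalues $\mu,\lambda$ and is real analytic away from the zeros of $\Phi$.
\end{itemize}

\section{Optimal Control Problem}\label{s:ocp}

For $U\in\RR_0^m$ let $u=u(A,U)\in H^1(Q)$ be the weak solution of \eqref{pde}--\eqref{robin}:
\begin{equation}\label{weak}
\int_QA\nabla u\cdot\nabla\eta\,dx+\sum_{l=1}^m\frac1{Z_l}\int_{E_l}(u-U_l)\eta\,ds=0\qquad\forall\eta\in H^1(Q).
\end{equation}
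By the Lax--Milgram theorem it exists, is unique, and satisfies $\|u\|_{H^1}\le C|U|$ with $C$ independent of $A\in\A_R$ \cite{ABS}. If $u$ is constant, \eqref{weak} forces $U=0$. Define $\Lambda_A:\RR^m_0\to\RR^m_0$ by
\[
(\Lambda_AU)_l=\frac1{Z_l}\int_{E_l}(U_l-u)\,ds .
\]
Given data $(I,U^*)\in\RR^m_0\times\RR_0^m$, Problem $\J$ is to minimize
\[
\J(A,U)=|\Lambda_AU-I|^2+\beta|U-U^*|^2
\]
on the convex control set
\[
W_R=\{(A,U)\in\A_R\times\RR^m_0:\ \|A\|_{L_\infty}+|U|\le R\}.
\]
We write $\J_*$ for the infimum. The functional is that of \cite{ABS}. The control set $V_R$ used there is defined by the stronger inequality $\|A\|_{L_\infty}+\|A\|_{H^\epsilon}+|U|\le R$. Symmetry of $A$ is not stated in \cite{ABS}, although the weak form of the adjoint problem given there presupposes it. Proposition~\ref{p:sharp}(b) shows that it is needed once the Besov bound is removed.

By \eqref{weak}, for all $r\in\RR_0^m$ and $\eta\in H^1(Q)$,
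\begin{equation}\label{energy}
r\cdot\Lambda_AU=\int_QA\nabla u\cdot\nabla\eta\,dx+\sum_{l=1}^m\frac1{Z_l}\int_{E_l}(u-U_l)(\eta-r_l)\,ds.
\end{equation}
For symmetric $A,B$ this gives $r\cdot(\Lambda_B-\Lambda_A)U=\int_Q(B-A)\nabla u(B,U)\cdot\nabla u(A,r)\,dx$. The map $A\mapsto\Lambda_A$ is smooth in the $L_\infty$ norm on uniformly positive tensors, since operator inversion is smooth. Its derivative is therefore given by the gradient formula of \cite{ABS},
\begin{equation}\label{deriv}
r\cdot\Lambda_A'[H]\,U=\int_QH\nabla u\cdot\nabla\psi\,dx,\qquad u=u(A,U),\quad\psi=u(A,r).
\end{equation}
When $r$ is the residual $\Lambda_AU-I$, the function $-2\psi$ is the adjoint state of \cite{ABS}.

\section{Main Results}\label{s:main}

\begin{definition}\label{d:ext}
Let $U,r\in\RR_0^m$, $A\in\A_\lambda$, $u=u(A,U)$ and $\psi=u(A,r)$. We call $A$ \emph{extremal for} $(\lambda,U,r)$ if two conditions hold. First, at a.e.\ point where $\xi=\nabla u$ and $\eta=\nabla\psi$ are both nonzero,
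\begin{equation}\label{E1}
A(\hat\xi+\hat\eta)=\mu(\hat\xi+\hat\eta),\qquad A(\hat\xi-\hat\eta)=\lambda(\hat\xi-\hat\eta).
\end{equation}
Second, the rows of
\begin{equation}\label{E2}
T=\nabla\psi\otimes A\nabla u+\nabla u\otimes A\nabla\psi-(A\nabla u\cdot\nabla\psi)\,\Id
\end{equation}
are divergence free in $Q$ in the sense of distributions.
\end{definition}

\begin{theorem}[Existence and Optimality Conditions]\label{t:exist}
Let $n\ge2$. Problem $\J$ has a solution in $W_R$. If $(A,U)$ is any solution, then $A$ is extremal for $(R-|U|,\,U,\,\Lambda_AU-I)$.
\end{theorem}

The existence statement is a routine variant of \cite{Ro}, and \eqref{E1} is the pointwise form of the variational inequality. The conservation law for $T$ comes from variations that are not small in $L_\infty$. It drives the planar results, of which the next theorem is the principal one.

\begin{theorem}[Reduction to Regular Tensors]\label{t:red}
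Let $n=2$. For every $A\in\A_R$ and $U\in\RR^m_0$ there are $\lambda\in[\mu,\|A\|_{L_\infty}]$ and an integrable holomorphic function $\Phi\not\equiv0$ in $Q$ such that
\[
\Lambda_{A_{\lambda,\Phi}}U=\Lambda_AU
\]
and the following hold.
\begin{itemize}
\item[(i)] $\|A_{\lambda,\Phi}\|_{H^\epsilon(Q)}\le M$ for $0<\epsilon<\epsilon_Q$. The exponent $\epsilon_Q\in(0,\frac12]$ depends only on $Q$, and $\epsilon_Q=\frac12$ if $\partial Q$ is $C^2$. The constant $M$ depends only on $Q$, $(E_l)$, $(Z_l)$, $\mu$, $R$ and $\epsilon$.
\item[(ii)] If $Q$ is simply connected and the electrodes are arcs, then $\Phi$ has at most $2\lfloor m/2\rfloor-2$ zeros in $Q$, counted with multiplicity.
\end{itemize}
\end{theorem}

\begin{corollary}[Existence of a Regular Optimal Control]\label{c:reg}
Let $n=2$. For all data, Problem $\J$ has a solution $(A_{\lambda,\Phi},U)\in W_R$ with the properties (i) and (ii). In particular, if $0<\epsilon<\epsilon_Q$, then adding the constraint $\|A\|_{H^\epsilon}\le M$ to $W_R$ never changes the minimum.
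\end{corollary}

\begin{theorem}[Structure of All Optimal Controls]\label{t:all}
Let $n=2$.
\begin{itemize}
\item[(a)] Let $(A,U)$ solve Problem $\J$, and suppose that $U$ and $r=\Lambda_AU-I$ are linearly independent. With $u=u(A,U)$ and $\psi=u(A,r)$, the function
\begin{equation}\label{Phi}
\Phi=-\sqrt{(A\nabla u\cdot\nabla u)(A\nabla\psi\cdot\nabla\psi)}\;\frac{u_z\psi_z}{|u_z\psi_z|}
\end{equation}
is holomorphic, $A=A_{R-|U|,\Phi}$ a.e., and (i), (ii) hold.
\item[(b)] Let $m\ge3$. For almost all data, either $\J_*=0$ or every solution satisfies the hypothesis of (a). In the latter case every minimizing sequence has a subsequence that converges to a solution in $L_p(Q)\times\RR^m$ for all $p<\infty$.
\end{itemize}
\end{theorem}

\begin{proposition}[Sharpness]\label{p:sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $Q$ be a disc with an even number $m\ge4$ of equal, equally spaced electrode arcs and equal contact impedances. For a set of data of positive measure, every optimal tensor equals some $A_{\lambda,\Phi}$ with $\lambda>\mu$, where $\Phi$ has exactly $m-2$ zeros counted with multiplicity. For these data no optimal tensor is continuous or belongs to $H^1(Q)$.
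\item[(b)] Let $n\ge2$ and $m=2$. Enlarge $W_R$ by admitting nonsymmetric $A$ with $A\xi\cdot\xi\ge\mu|\xi|^2$. Then for suitable data and large $\beta$ there is no optimal control.
\end{itemize}
\end{proposition}

Problem $\mathcal K$ of \cite{ABS} is to minimize $\sum_j|\Lambda_AU^j-I^j|^2+\beta|U-U^*|^2$, where $U^j$ are the cyclic shifts of $U$ and $I^j\in\RR^m_0$ are given. For it we obtain regularity of the principal axes only.

\begin{corollary}[Several Patterns]\label{c:K}
Let $n=2$. Problem $\mathcal K$ has a solution in $W_R$. For any solution let $S$ be the symmetric part of $\sum_j\nabla u(A,U^j)\otimes\nabla u(A,\Lambda_AU^j-I^j)$. Then either $S(x)$ is a multiple of $\Id$ for a.e.\ $x$, or $A$ commutes a.e.\ with $N(\Phi)$ for some holomorphic $\Phi\not\equiv0$.
\end{corollary}

\section{Proofs of the Main Results}\label{s:proofs}

We use the following known facts.

\smallskip
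{\bf (H)} \cite{MT}, \cite[Ch.~1]{Al}. For $b\ge\mu$, the set of measurable $A$ with $A\xi\cdot\xi\ge\max(\mu|\xi|^2,b^{-1}|A\xi|^2)$ is compact and metrizable for $H$-convergence. This convergence is local and is implied by convergence a.e. Let $A_k$ $H$-converge to $A$. If $u_k\rightharpoonup u$ in $H^1(Q)$ and $\dv(A_k\nabla u_k)=0$, then $A_k\nabla u_k\rightharpoonup A\nabla u$ in $L_2$. If the $A_k$ are symmetric, so is $A$, and
\begin{equation}\label{means}
A\le\lim A_k,\qquad A^{-1}\le\lim A_k^{-1}
\end{equation}
whenever these weak-$*$ limits exist.

\smallskip
{\bf (Q)} \cite{AM}, \cite[Chs.~5, 16]{AIM}. Let $u$ be a nonconstant weak solution of a uniformly elliptic equation $\dv(A\nabla u)=0$ with symmetric $A$ in a planar domain. On each disc, $u$ and its stream function form a nonconstant quasiregular map $f$ with $\re f=u$ and Jacobian $A\nabla u\cdot\nabla u$. Hence $\nabla u\ne0$ a.e. Near each point $z_0$ one has
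\begin{equation}\label{normal}
f=f(z_0)+\chi^{k+1},
\end{equation}
where $\chi$ is an orientation preserving homeomorphism with $\chi(z_0)=0$. We write $k_u(z_0)$ for the integer $k\ge0$.

\smallskip
{\bf (G)} \cite{Gr}. If $n=2$, then $u(A,U)\in W^1_p(Q)$ for some $p>2$. In particular $u(A,U)\in C(\overline Q)$.

\smallskip
Suppose that $A_k$ $H$-converges to $A$ and $U^k\to U$. By (H) and compactness of the trace operator we can pass to the limit in \eqref{weak}. Thus
\begin{equation}\label{Hcont}
u(A_k,U^k)\rightharpoonup u(A,U)\ \text{ in }H^1(Q),\qquad\Lambda_{A_k}U^k\to\Lambda_AU .
\end{equation}

We next describe the variations. Let $X\in C_c^\infty(Q;\RR^n)$ with $\|DX\|_{L_\infty}<1$. Then $\phi(x)=x+X(x)$ is a diffeomorphism of $Q$ that is the identity near $\partial Q$. If $B\in\A_\lambda$, then $B\circ\phi^{-1}\in\A_\lambda$, and a change of variables in \eqref{weak} gives
\begin{equation}\label{pull}
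\Lambda_{B\circ\phi^{-1}}=\Lambda_{B^X},\qquad B^X=(\det D\phi)\,(D\phi)^{-1}B\,(D\phi)^{-T}.
\end{equation}
The map $(B,X)\mapsto B^X$ is smooth from $L_\infty\times C^1$ to $L_\infty$. Its derivative in $X$ at $(A,0)$ is
\[
\dot A_X=(\dv X)A-DX\,A-A\,DX^T .
\]
For $A\in\A_\lambda$ and $U\in\RR_0^m$ define the convex set
\[
\mathcal C=\{\Lambda'_A[B-A+\dot A_X]\,U:\ B\in\A_\lambda,\ X\in C_c^\infty(Q;\RR^n)\}\subset\RR_0^m .
\]
It contains $0$.

\begin{lemma}\label{l:support}
If $r\in\RR_0^m$ and $r\cdot y\ge0$ for all $y\in\mathcal C$, then $A$ is extremal for $(\lambda,U,r)$.
\end{lemma}

\begin{proof}
Take $B=A$ and the fields $\pm X$. Since $\dot A_X\nabla u\cdot\nabla\psi=-T:DX$, formula \eqref{deriv} gives $\int_QT:DX=0$, so $\dv T=0$.

Taking $X=0$ gives $\int_Q(B-A)\nabla u\cdot\nabla\psi\ge0$ for all $B\in\A_\lambda$. Where both gradients are nonzero, the vectors $p=\hat\xi+\hat\eta$ and $q=\hat\xi-\hat\eta$ are orthogonal, and
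\[
4B\hat\xi\cdot\hat\eta=Bp\cdot p-Bq\cdot q\ge\mu|p|^2-\lambda|q|^2 .
\]
Equality holds exactly when $Bp=\mu p$ and $Bq=\lambda q$. It holds for the measurable choice $B=\mu\,\Id+(\lambda-\mu)\hat q\otimes\hat q$, with $B=\mu\,\Id$ where $q$ is zero or undefined. Hence it holds a.e.\ for $A$, which is \eqref{E1}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:exist}]
Along a subsequence of a minimizing sequence, $U^k\to U$ and $A_k$ $H$-converges to some $A$. By \eqref{means}, $(A,U)\in W_R$, and by \eqref{Hcont} this control is optimal.

Now let $(A,U)$ be any solution, $\lambda=R-|U|$ and $r=\Lambda_AU-I$. Let $B\in\A_\lambda$ and $X\in C_c^\infty(Q;\RR^n)$. For small $t\ge0$, \eqref{pull} shows that $\J((A+t(B-A))^{tX},U)$ is the cost of a control in $W_R$. Its derivative at $t=0$ is therefore nonnegative, that is, $2r\cdot\Lambda'_A[B-A+\dot A_X]U\ge0$. Apply Lemma~\ref{l:support}.
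\end{proof}

If the data are fitted exactly, then $r=0$ and Theorem~\ref{t:exist} carries no information. The next lemma supplies a nonzero multiplier.

\begin{lemma}\label{l:mult}
Let $\lambda>\mu$, $A\in\A_\lambda$ and $U\in\RR_0^m$. Then either $A$ is extremal for $(\lambda,U,r)$ with some $r\ne0$, or $\Lambda_AU=\Lambda_BU$ for some $B\in\A_{\lambda'}$ with $\lambda'<\lambda$.
\end{lemma}

\begin{proof}
If $0$ is not an interior point of $\mathcal C$ in $\RR_0^m$, a supporting hyperplane and Lemma~\ref{l:support} give the first alternative.

Otherwise, choose $a>0$ and an orthonormal basis $(b_i)$ of $\RR^m_0$ with $\pm ab_i\in\mathcal C$. Let these points correspond to the pairs $(B_i^\pm,X_i^\pm)$. For small $y\in\RR_0^m$ put $s_i^\pm=a^{-1}\max(\pm y\cdot b_i,0)$ and
\[
B(y)=A+\sum_{i,\pm}s_i^\pm(B_i^\pm-A)\in\A_\lambda,\qquad X(y)=\sum_{i,\pm}s_i^\pm X_i^\pm .
\]
For $0\le\tau\le1$ let $B_\tau(y)=(1-\tau)B(y)+\tau\mu\,\Id$ and
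\[
G_\tau(y)=\Lambda_{B_\tau(y)^{X(y)}}U-\Lambda_AU .
\]
This map is continuous in $(\tau,y)$, and $G_0(y)=y+O(|y|^2)$. Choose $\delta>0$ and then $\tau>0$ so small that $|y-G_\tau(y)|\le\delta$ for $|y|\le\delta$. By Brouwer's theorem, $G_\tau(y)=0$ for some such $y$. Since $B_\tau(y)\in\A_{\lambda-\tau(\lambda-\mu)}$, the second alternative follows from \eqref{pull}.
\end{proof}

In Lemmas~\ref{l:hol}--\ref{l:zeros} we assume that $n=2$, $\mu\le\lambda\le R$, $U\ne0$, $r\ne0$, and that $A$ is extremal for $(\lambda,U,r)$. By (Q), $\nabla u$ and $\nabla\psi$ are nonzero a.e., so \eqref{Phi} defines a function $\Phi\in L_1(Q)$ with
\begin{equation}\label{size}
\mu|\nabla u||\nabla\psi|\le|\Phi|\le\lambda|\nabla u||\nabla\psi| .
\end{equation}

\begin{lemma}\label{l:hol}
The function $\Phi$ is holomorphic, $T=-N(\Phi)$, and $A_{\lambda,\Phi}$ agrees with $A$ on $\nabla u$ and on $\nabla\psi$. In particular $\Lambda_{A_{\lambda,\Phi}}U=\Lambda_AU$. If $U$ and $r$ are linearly independent, then $A=A_{\lambda,\Phi}$ a.e.
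\end{lemma}

\begin{proof}
At a.e.\ point choose an orthonormal pair $e,e'$ and real numbers $c,s$ with $c^2+s^2=1$ such that
\[
\hat\xi=ce'+se,\qquad\hat\eta=ce'-se .
\]
By \eqref{E1}, $A\hat\xi=\mu ce'+\lambda se$ and $A\hat\eta=\mu ce'-\lambda se$. So $A$ agrees with $\mu\,\Id+(\lambda-\mu)e\otimes e$ on both gradients. Substitution in \eqref{E2} gives
\[
T=-\rho\,(e\otimes e-e'\otimes e'),\qquad\rho=|\nabla u||\nabla\psi|(\mu c^2+\lambda s^2)=|\Phi| .
\]
As complex numbers, $\hat\xi\hat\eta=-e^2$. Hence $\Phi=\rho\,\bar e^{\,2}$ and $T=-N(\Phi)$. The equations $\dv N(\Phi)=0$ are the Cauchy--Riemann equations, so $\Phi$ is holomorphic by Weyl's lemma. Moreover $\Phi e^2>0$, so $\mu\,\Id+(\lambda-\mu)e\otimes e=A_{\lambda,\Phi}$.

Thus $u$ and $\psi$ solve \eqref{weak} with the tensor $A_{\lambda,\Phi}$. They are real analytic on the connected open set $Q'=\{\Phi\ne0\}$, and by \eqref{size} their gradients do not vanish there. If $\det(\nabla u,\nabla\psi)\not\equiv0$ in $Q'$, the gradients form a basis a.e., and $A=A_{\lambda,\Phi}$. Otherwise $\nabla\psi=\kappa\nabla u$ in $Q'$ with $\kappa$ analytic. Taking the curl shows that $\nabla\kappa$ is parallel to $\nabla u$. The equation for $\psi$ gives $\nabla\kappa\cdot A_{\lambda,\Phi}\nabla u=0$. Hence $\kappa$ is constant. Then $u(A,r-\kappa U)$ is constant, and $r=\kappa U$.
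\end{proof}

\begin{lemma}\label{l:besov}
The tensor $A_{\lambda,\Phi}$ satisfies (i).
\end{lemma}

\begin{proof}
Fix a disc $D_0$ with $\overline{D_0}\subset Q$. No constant below depends on $A$, $\lambda$, $U$ or $r$.

{\it Step 1. Nondegeneracy.} We claim that for all $B\in\A_R$ and all unit vectors $V,V'\in\RR^m_0$,
\[
\int_{D_0}|\nabla u(B,V)|\,|\nabla u(B,V')|\,dx\ge c>0 .
\]
Suppose that the integral tends to zero along a sequence $(B_k,V_k,V_k')$. We may assume that $B_k$ $H$-converges to $B$ and that $V_k$, $V_k'$ converge. By \eqref{Hcont} the two potentials converge weakly to nonconstant solutions $v,v'$ for $B$. The div--curl lemma gives $B\nabla v\cdot\nabla v'=0$ and $\det(\nabla v,\nabla v')=0$ in $D_0$. So at a.e.\ point of $D_0$ one of the gradients vanishes, contrary to (Q).

Multiply $\Phi$ by a positive constant so that $\int_Q|\Phi|=1$. This does not change $A_{\lambda,\Phi}$. By the claim, \eqref{size} and the energy estimate, $\int_{D_0}|\Phi|\ge c$. The mean value property gives $|\Phi|\le1/(\pi d^2)$. Hence the subharmonic function $h=\log|\Phi|$ satisfies
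\begin{equation}\label{hbounds}
h\le 2\log(1/d)\ \text{ in }Q,\qquad h(x_0)\ge-C\ \text{ for some }x_0\in D_0 .
\end{equation}

{\it Step 2. Growth of $h$ near the boundary.} We show that
\begin{equation}\label{growth}
\int_{\{d>t\}}\frac{|h|}{d}\,dx\le Ct^{-\gamma},\qquad0<t\le1,
\end{equation}
for some $\gamma=\gamma(Q)>0$, and for every $\gamma>0$ if $\partial Q$ is $C^2$.

Let $d(x)>t$. Since $Q$ is Lipschitz, there is a chain $x_0,x_1,\dots,x_J=x$ with
\[
J\le C\log(2/t),\qquad d(x_i)\ge ct,\qquad|x_{i+1}-x_i|\le d(x_i)/8 .
\]
By \eqref{hbounds}, for a suitable $C$ the superharmonic function $g=C\log(2/t)-h$ is nonnegative on all the discs $D(x_i,d(x_i)/2)$. Let $a_i$ be the mean of $g$ over $D(x_i,d(x_i)/8)$. Its mean over $D(x_i,d(x_i)/2)$ is at most $a_i$. This larger disc contains $D(x_{i+1},d(x_{i+1})/8)$, whose radius is at least $7d(x_i)/64$. Hence $a_{i+1}\le21a_i$. Also $a_0\le g(x_0)\le C\log(2/t)$. So the mean of $|h|$ over $D(x,d(x)/8)$ is at most $Ct^{-\gamma_0}$, with $\gamma_0=\gamma_0(Q)$. Covering $\{d>t\}$ by such discs with bounded overlap gives \eqref{growth} with $\gamma=\gamma_0+1$.

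Now let $\partial Q$ be $C^2$. For small $s_0$ and $s\le s_0$, the domains $\{d>s\}$ are uniformly $C^2$. By Harnack's inequality and Hopf's lemma, their Poisson kernels with pole in $D_0$ have a uniform positive lower bound. Applied to the nonnegative superharmonic function $2\log(1/s)-h$, this and \eqref{hbounds} show that the integral of $|h|$ over the curve $\{d=s\}$ is at most $C\log(2/s)$. By the coarea formula, the part of the integral in \eqref{growth} over $\{t<d<s_0\}$ is at most $C\log^2(2/t)$. The remaining part is bounded by the Lipschitz case.

{\it Step 3. The Besov norm.} For a subharmonic function, the Riesz decomposition gives
\[
\int_{D(x,\varrho)}|\nabla h|\le C\varrho^{-1}\int_{D(x,2\varrho)}|h| .
\]
Use this with $\varrho=d(x)/4$ and sum over a cover of bounded overlap. By \eqref{growth}, $\int_{\{d>t\}}|\nabla h|\le Ct^{-\gamma}$. The function $\omega=\Phi/|\Phi|$ is smooth off a discrete set, with $|\omega|=1$ and $|\nabla\omega|=|\nabla h|$. For $0<|y|\le1$ take $t=|y|^{1/(1+\gamma)}\ge|y|$. Treating the sets $\{d\le2t\}$ and $\{d>2t\}$ separately, we get
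\[
\int_{Q\cap(Q-y)}|\omega(x+y)-\omega(x)|^2dx\le Ct+2|y|\int_{\{d>t\}}|\nabla\omega|\le C|y|^{1/(1+\gamma)} .
\]
Hence $\|\omega\|_{H^\epsilon}\le C$ whenever $2\epsilon<1/(1+\gamma)$. By \eqref{teich}, this proves (i).
\end{proof}

\begin{lemma}\label{l:zeros}
The function $\Phi$ satisfies (ii).
\end{lemma}

\begin{proof}
{\it Step 1. The order of $\Phi$ at $z_0$ is $k_u(z_0)+k_\psi(z_0)$.} In a punctured neighborhood of $z_0$, the function $u$ is smooth and $\nabla u\ne0$. So the map $\chi$ in \eqref{normal} is smooth there, with positive Jacobian. Let $\Gamma$ be the preimage under $\chi$ of a small circle about $0$. The tangents of $\Gamma$ and of the circle both turn once, so $D\chi$ along $\Gamma$ is a contractible loop in $GL^+(2,\RR)$. Since $u=u(z_0)+\re\chi^{k+1}$, the winding number of $u_z$ about $z_0$ equals that of $\chi^k$, which is $k=k_u(z_0)$. The same holds for $\psi$, and the claim follows from \eqref{Phi}.

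It remains to prove
\begin{equation}\label{count}
\sum_{z\in Q}k_u(z)\le\lfloor m/2\rfloor-1 .
\end{equation}
The argument uses only \eqref{weak} and $U\ne0$, so it also applies to $\psi$.

{\it Step 2. A maximum principle.} Attach to each arc $\overline{E_l}$ a triangle with that base and a new vertex $P_l$. The resulting space $\widetilde Q$ is a closed topological disc with all $P_l$ on its boundary. Extend $u$ affinely along each segment $[x,P_l]$, $x\in\overline{E_l}$, with $u(P_l)=U_l$. By (G), the extension is continuous. Put
\[
L_+=\{l:\ u\le U_l\text{ on }E_l\},\qquad L_-=\{l:\ u\ge U_l\text{ on }E_l\}.
\]
We claim that every component $\Omega$ of $\{u>t\}\subset\widetilde Q$ contains some $P_l$ with $l\in L_+$.

Suppose that $\Omega$ contains no vertex. If $\Omega$ meets a segment $[x,P_l]$, then $U_l\le t$ and $x\in\Omega$. So $\Omega\cap\overline Q$ is nonempty, and it is open and closed in $\{u>t\}\cap\overline Q$. Therefore $\eta=(u-t)1_\Omega$ is a nonzero element of $H^1(Q)$, and $(u-U_l)\eta\ge\eta^2$ on every $E_l$. Inserting $\eta$ in \eqref{weak} gives $\eta=0$, a contradiction.

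Now choose $P_l\in\Omega$ with $U_l$ largest. Suppose that $u(x)>U_l$ for some $x\in E_l$. Then $x\in\Omega$, and the component of $\{u>U_l\}$ containing $x$ lies in $\Omega$. That component contains a vertex of larger voltage, which is impossible. So $l\in L_+$, and the claim is proved. In the same way, every component of $\{u<t\}$ contains some $P_l$ with $l\in L_-$.

The sets $L_+$ and $L_-$ are disjoint. Indeed, suppose that $u=U_l$ on $E_l$. Extend $u|_Q$ by the constant $U_l$ to a small disc centered on $E_l$. By \eqref{weak} this gives a weak solution in the disc that is constant on an open set, and (Q) then forces $u$ to be constant in $Q$. Replacing $u$ by $-u$ if necessary, we may therefore assume $|L_+|\le\lfloor m/2\rfloor$.

{\it Step 3. Counting.} For each $t$, partition $L_+$ by putting two distinct indices in the same class when their vertices lie in the same component of $\{u>t\}$. Let $n(t)$ be the number of classes. Then $1\le n(t)\le|L_+|$, and the partition becomes coarser as $t$ decreases. By Step 2, distinct components determine distinct classes.

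Let $z_1,\dots,z_a\in Q$ be distinct points with $u(z_i)=t$ and $k_i=k_u(z_i)>0$. By \eqref{normal}, $k_i+1$ sectors of $\{u>t\}$ alternate around $z_i$ with $k_i+1$ sectors of $\{u<t\}$. Form a bipartite multigraph. Its nodes are the points $z_i$ and the $b$ components of $\{u>t\}$ that contain one of these sectors. Each sector of $\{u>t\}$ is an edge.

This graph has no cycle. A cycle would give a Jordan curve in $\{u\ge t\}$ that enters and leaves some $z_i$ along the bisectors of two different sectors of $\{u>t\}$. Sectors of $\{u<t\}$ lie on both sides of this curve. One component of $\{u<t\}$ would then lie inside the curve and miss the boundary of $\widetilde Q$, contrary to Step 2.

The graph is therefore a forest with $a+b-\sum(k_i+1)=b-\sum k_i$ trees. For $t'<t$, the components belonging to one tree lie in a single component of $\{u>t'\}$. Hence $n(t')\le n(t)-\sum k_i$. Summing over the levels of any finite set of critical points gives $\sum k_u\le|L_+|-1$, which proves \eqref{count}.
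\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:red} and Corollary \ref{c:reg}]
Consider all $\lambda\in[\mu,\|A\|_{L_\infty}]$ such that $\Lambda_BU=\Lambda_AU$ for some $B\in\A_\lambda$. By (H) and \eqref{Hcont} there is a least such $\lambda$. Fix it and a corresponding $B$. If $\lambda=\mu$, then $B=\mu\,\Id$ and we take $\Phi=1$. If $\lambda>\mu$, then $U\ne0$. By minimality and Lemma~\ref{l:mult}, $B$ is extremal for $(\lambda,U,r)$ with some $r\ne0$. Lemmas~\ref{l:hol}--\ref{l:zeros}, applied to $B$, prove the theorem.

For the corollary, apply the theorem to a solution $(A,U)$ from Theorem~\ref{t:exist}. The control $(A_{\lambda,\Phi},U)$ has the same cost. It lies in $W_R$ because $\lambda\le\|A\|_{L_\infty}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:all}]
Part (a) follows from Theorem~\ref{t:exist} and Lemmas~\ref{l:hol}--\ref{l:zeros}. We prove (b), writing $\Lambda_0=\Lambda_{\mu\Id}$.

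{\it Step 1. Exceptional data.} Suppose that $\J_*>0$ and that $U$ and $r$ are linearly dependent for some solution $(A,U)$. There are three cases.

If $U=0$, then $(\mu\,\Id,0)$ is optimal. Differentiation in $U$ gives $\Lambda_0I+\beta U^*=0$.

If $|U|=R-\mu$, then $A=\mu\,\Id$ and $r=\kappa U$ for some $\kappa\in\RR$. The Lagrange condition on the sphere gives $\kappa\Lambda_0U+\beta(U-U^*)=\tau U$ for some $\tau\in\RR$, and $I=\Lambda_0U-\kappa U$. So the data are a smooth function of the $m$ parameters $(U,\kappa,\tau)$.

Finally let $0<|U|<R-\mu$ and $r=\kappa U$. Suppose that $\kappa=0$. Then $U\ne U^*$, and for small $\delta>0$ the control $(\mu\,\Id,U+\delta(U^*-U))$ lies in $W_R$. The derivative of $\J$ along the segment from $(A,U)$ to this control is $-2\beta\delta|U-U^*|^2<0$, which is impossible. So $\kappa\ne0$. As $\psi=\kappa u$, \eqref{E1} gives $A\nabla u=\sigma(U)\nabla u$, where $\sigma(V)=\mu$ if $\kappa>0$ and $\sigma(V)=R-|V|$ if $\kappa<0$. Thus $(\sigma(U)\Id,U)$ is optimal too. Put $F(V)=\Lambda_{\sigma(V)\Id}V$. Comparison with the controls $(\sigma(V)\Id,V)$ for $V$ near $U$ gives
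\[
I=F(U)-\kappa U,\qquad U^*=U+\beta^{-1}\kappa\,DF(U)^TU .
\]
Again the data are a smooth function of $m$ parameters.

The space of data has dimension $2m-2>m$. So all these data form a null set.

{\it Step 2. Strong convergence.} Let $(A_k,U^k)$ be a minimizing sequence. Pass to a subsequence along which $U^k\to U$, $A_k$ $H$-converges to $A$, and $A_k$ and $A_k^{-1}$ converge weakly-$*$. Then $(A,U)$ is optimal. By (a), there is a measurable orthonormal frame $e,e'$ with $Ae=\lambda e$ and $Ae'=\mu e'$, where $\lambda=\lim\lambda_k$ and $\lambda_k=R-|U^k|$. By \eqref{means},
\[
\limsup_k\int_Q(\lambda_k\Id-A_k)e\cdot e\,dx\le0,\qquad\limsup_k\int_Q(\mu^{-1}\Id-A_k^{-1})e'\cdot e'\,dx\le0 .
\]
Both matrices in parentheses are nonnegative and uniformly bounded. Hence $A_ke\to\lambda e$ and $A_k^{-1}e'\to\mu^{-1}e'$ in $L_2$. It follows that $A_k\to A$ in $L_2$, and so in every $L_p$ with $p<\infty$.
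\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:sharp}]
(a) Center the disc at $0$. Let $U^0$ be a multiple of $(1,-1,\dots,1,-1)$ with $0<|U^0|<R-\mu$, and let $u_0=u(\mu\,\Id,U^0)$. This function is harmonic and nonconstant, and $u_0(e^{2\pi i/m}z)=-u_0(z)$. So $(u_0)_z$ vanishes at $0$ to order at least $m/2-1$.

For $u=u(A,U)$ and $w=u-u(\mu\,\Id,U)$, \eqref{energy} gives
\begin{equation}\label{mono}
U\cdot(\Lambda_A-\Lambda_0)U=\int_Q\big((A-\mu\,\Id)\nabla u\cdot\nabla u+\mu|\nabla w|^2\big)dx+\sum_l\frac1{Z_l}\int_{E_l}w^2ds .
\end{equation}
Hence all pairs $(U,\Lambda_AU)$ lie in the closed set $\Sigma=\{(U,Y):U\cdot Y\ge U\cdot\Lambda_0U\}$. Near the point $(U^0,\Lambda_0U^0)$, the boundary of $\Sigma$ is a smooth hypersurface through that point. For the norm $(\beta|U|^2+|Y|^2)^{1/2}$, the data
\[
U^*=U^0+\delta\beta^{-1}\Lambda_0U^0,\qquad I=\Lambda_0U^0-\delta U^0
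\]
lie on the outer normal there. Fix $\delta>0$ so small that $(U^0,\Lambda_0U^0)$ is the unique point of $\Sigma$ nearest to $(U^*,I)$. This point is realized by the control $(\mu\,\Id,U^0)\in W_R$.

Take any sequence of data converging to these, and any corresponding solutions $(A_k,U^k)$. Then $U^k\to U^0$, $\Lambda_{A_k}U^k\to\Lambda_0U^0$, and the residuals $r^k$ tend to $\delta U^0$. By \eqref{mono}, $\nabla u_k\to\nabla u_0$ and $A_k\nabla u_k\to\mu\nabla u_0$ in $L_2$. Also $\psi_k-\delta u_k=u(A_k,r^k-\delta U^k)\to0$ in $H^1$. By \eqref{E2} and Lemma~\ref{l:hol}, $\Phi_k\to-4\delta\mu\,((u_0)_z)^2$ in $L_1$, and hence locally uniformly. By Hurwitz's theorem, $\Phi_k$ eventually has at least $m-2$ zeros.

So for all data in an open set we have $\J_*>0$, and for every solution $R-|U|>\mu$ and $\Phi$ has at least $m-2$ zeros. By (ii) it has exactly $m-2$. By Theorem~\ref{t:all}, for almost all of these data every optimal tensor is $A_{R-|U|,\Phi}$. At a zero $z_0$ of order $k$, the function $\Phi/|\Phi|$ is discontinuous and its gradient has size $k/|z-z_0|$ asymptotically, so it is not in $H^1$.

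(b) The identity \eqref{energy} and the convergence \eqref{Hcont} do not require symmetry. Since $m=2$, we have $\Lambda_AU=g_AU$ with $g_A>0$. Fix $U\ne0$ and $\lambda>\mu$, and put $b=\lambda^2/\mu$ and $v=u(b\,\Id,U)$. We claim that, over all $A$ with $A\xi\cdot\xi\ge\mu|\xi|^2$ and $\|A\|_{L_\infty}\le\lambda$, the supremum of $g_A$ is $g_{b\Id}$ and is not attained.

Let $u=u(A,U)$, $j=A\nabla u$ and $w=u-v$. By \eqref{energy},
\[
(g_{b\Id}-g_A)|U|^2=\int_Q\Big(\frac{|j-b\nabla v|^2}{b}+j\cdot\nabla u-\frac{|j|^2}{b}\Big)dx+\sum_l\frac1{Z_l}\int_{E_l}w^2ds .
\]
The right side is nonnegative, because $j\cdot\nabla u\ge\mu|\nabla u|^2\ge|j|^2/b$. If it vanishes, then $j=b\nabla v$, $\nabla v\cdot\nabla w=0$, and $w=0$ on the electrodes. The function $v$ is bounded, harmonic and nonconstant. Testing its equation with $v\min(|w|,1)$ gives $\int_Q|\nabla v|^2\min(|w|,1)=0$, so $w=0$. Then $A\nabla u=b\nabla u$, which is impossible since $b>\lambda$.

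To approach $g_{b\Id}$, take orthonormal vectors $e,e'$ and laminate the admissible matrices
\[
\mu\,\Id\pm\sqrt{\lambda^2-\mu^2}\,(e\otimes e'-e'\otimes e)
\]
in equal proportions with normal $e'$. The lamination formula \cite[Ch.~1]{Al} gives the $H$-limit $\mu\,\Id+(b-\mu)e\otimes e$. By (H), this tensor lies in the $H$-closure of the admissible class for every measurable unit field $e(x)$. For $e=\nabla v/|\nabla v|$ its potential is $v$, and \eqref{Hcont} proves the claim.

Now take $|U^*|=(R-\mu)/2$ and $I=aU^*$ with $a>2g_{(R^2/\mu)\Id}$. If $\beta$ is large, comparison with $(\mu\,\Id,U^*)$ shows that an optimal control must have $U=tU^*$ with $|t-1|<1/2$. Its tensor would then maximize $g_A$ for $\lambda=R-|U|>\mu$, contrary to the claim.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:K}]
Existence is proved as in Theorem~\ref{t:exist}. The same variations, summed over $j$, give two facts. First, $A(x)$ minimizes $\operatorname{tr}(BS(x))$ over $\mu\,\Id\le B\le\lambda\,\Id$ for a.e.\ $x$, where $\lambda=R-|U|$. Second, $T=2SA-\operatorname{tr}(SA)\,\Id$ is divergence free. By the first fact, $A$ equals $\mu$ on the positive eigenspaces of $S$ and $\lambda$ on the negative ones. So $A$ commutes with $S$, and $SA$ is a strictly increasing function of $S$. Therefore $T$ is symmetric and trace free, which means that $T=-N(\Phi)$ with $\Phi$ holomorphic, and $T$ commutes with $A$. If $\Phi\equiv0$, then $SA$, and hence $S$, is a multiple of $\Id$ a.e.
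\end{proof}

\section{Conclusions}\label{s:concl}

We have analyzed the control problem of \cite{ABS} for symmetric tensors with the Besov constraint removed.
\begin{itemize}
\item In every dimension an optimal control exists and satisfies the conservation law $\dv T=0$. Without symmetry, existence can fail.
\item In the plane, for one current pattern and all data, there is an optimal tensor of the explicit form \eqref{teich}. Its $H^\epsilon$ norm is bounded independently of the data for $\epsilon<\epsilon_Q$, and $\epsilon_Q=1/2$ in $C^2$ domains.
\item In a simply connected domain with $m$ electrode arcs, this tensor has at most $2\lfloor m/2\rfloor-2$ singular points. The bound is attained for even $m$.
\item In the plane, for $m\ge3$ and almost all data without an exact fit, every optimal tensor has this form, and minimizing sequences are strongly precompact.
\end{itemize}
We have not determined whether the bound (i) holds up to the boundary of a smooth domain for $1/2\le\epsilon<1$. By Proposition~\ref{p:sharp}(a) it fails for $\epsilon\ge1$. We also leave open the Besov regularity of optimal tensors for $n\ge3$ and for Problem $\mathcal K$.

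\end{document}
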